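\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\twr}{\mathrm{twr}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Xbar}{\overline{X}}

\title{Derandomization Without a Coloring:\\ A Golden-Ratio Threshold for Distributed\\ Max-Agree Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of conditional expectations can be adapted to the distributed setting by scheduling it with a defective coloring. In this way Kawarabayashi and Schwartzman obtained a deterministic $(1/2-\epsilon)$-approximation for max-agree correlation clustering on general signed graphs in $O(\log^* n)$ rounds. We determine how much of this guarantee survives when there is no time to compute a coloring.

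When the number of clusters is unrestricted, the answer is $\rho^*=(3-\sqrt5)/2\approx0.382$. For every constant $\epsilon>0$, a deterministic $(\rho^*+\epsilon)$-approximation requires $\Omega(\log^* n)$ rounds. For every $r\geq1$ and all $n$ sufficiently large in terms of $r$, the best ratio of a deterministic $r$-round algorithm is $\rho^*-\Theta(1/r)$. The lower bounds hold in the LOCAL model, on unweighted bounded-degree graphs in which two clusters can satisfy every edge. The algorithm works on weighted graphs and sends one-bit messages.

The algorithm comes from a dichotomy for pairwise utility functions over a fixed finite alphabet, with arbitrary node terms. Deterministic rounding with an additive loss of $\epsilon$ times the total edge weight takes $O(1/\epsilon)$ rounds if every permitted edge term satisfies $g(a,a)+g(b,b)\geq g(a,b)+g(b,a)$ for all $a,b$. Otherwise it takes $\Omega(\log^* n)$ rounds for a small enough constant $\epsilon$.
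\end{abstract}

\section{Introduction}
Many deterministic distributed algorithms begin by coloring the graph, and then use the colors to take turns in a sequential process. Kawarabayashi and Schwartzman \cite{KS} turned this idea into a framework for \emph{local utility functions}. They also observed that for several approximation problems a weighted defective coloring with a constant number of colors is enough. This gave deterministic $O(\log^* n)$-round algorithms for Max $k$-Cut, Max-DiCut and max-agree correlation clustering. In all three, the coloring is the only step whose running time grows with $n$.

Can this step be avoided? For Max-Cut and Max-DiCut it cannot: Bamas and Esperet \cite{BE} showed that every constant ratio requires $\Omega(\log^* n)$ rounds deterministically. Correlation clustering is treated in \cite{KS} exactly like Max-Cut, using two clusters, so one might expect the same answer. However, the problem allows any number of clusters, and a node can separate itself from all of its neighbors by using its identifier as a cluster label. The hard instances for cuts then become trivial.

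We show that the problem has a threshold at
\[
\rho^*=\frac{3-\sqrt5}{2}=0.3819\ldots,
\]
the inverse square of the golden ratio. Below $\rho^*$ the running time of \cite{KS} can be reduced to a constant, and we find the order of this constant. Between $\rho^*$ and $1/2$ the running time of \cite{KS} is optimal. Table~\ref{tab} lists the bounds.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Approx. & Upper bound & Lower bound & Notes\\
\midrule
$\rho^*-\epsilon$ & $O(1/\epsilon)$, Thm.~\ref{thm:upper} & $\Omega(1/\epsilon)$, Thm.~\ref{thm:rate} & det., was $O(\log^* n)$ \cite{KS}\\
$\rho^*$ & $O(\log^* n)$ \cite{KS} & $\omega(1)$, Thm.~\ref{thm:rate} & det.\\
$\rho^*+\epsilon$ to $1/2-\epsilon$ & $O(\log^* n)$ \cite{KS} & $\Omega(\log^* n)$, Thm.~\ref{thm:logstar} & det.\\
$1/2+\epsilon$ & & $\Omega(\log n)$, Thm.~\ref{thm:half} & also rand., standard proof\\
\bottomrule
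\end{tabular}
\caption{Round complexity of max-agree correlation clustering on general graphs with any number of clusters, for constant $\epsilon$ and $n$ sufficiently large in terms of $\epsilon$. Upper bounds hold in CONGEST with weights. Lower bounds hold in LOCAL without weights.}
\label{tab}
\end{table}

\subsection{Tools and results}
The coloring in the method of conditional expectations keeps neighbors from deciding at the same time. For some utility functions this is unnecessary. Call an edge term $g$ \emph{attractive} if $g(a,a)+g(b,b)\geq g(a,b)+g(b,a)$ for all values $a,b$. With such terms, neighbors that move in the same direction only help each other. We therefore schedule directions instead of nodes: in even steps nodes may move to $a$, and in odd steps to $b$. A small tolerance for loss forces every node to move within $O(1/\epsilon)$ steps. Attractiveness is also necessary for rounding in $o(\log^* n)$ rounds (Theorem~\ref{thm:dichotomy}).

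To apply this to clustering, let each node join one common cluster with probability $p$ and stay alone otherwise. A positive edge agrees with probability $p^2$. The utility of a negative edge is not attractive, so we replace it by a smaller attractive one, whose expectation is $1-p$. The two are equal at $p^*=(\sqrt5-1)/2$, where both equal $\rho^*$.

Our main result is that no deterministic constant-round algorithm does better. The proof has three parts.
\begin{enumerate}
\item We replace each vertex of a base graph by a long path-like \emph{fiber} of negative edges, and join adjacent fibers by positive edges. By Ramsey's theorem, a fast algorithm must either keep a fiber in one cluster or scatter it. Keeping it loses its negative edges, and scattering it loses almost all of its positive edges.
\item We add negative edges gradually. At first the algorithm must keep many fibers, and in the end it must scatter many. By locality, at some moment it keeps about a $p^*$-fraction of them. If the base graph is an expander, then only about a $\rho^*$-fraction of the edges of either sign can agree at that moment (Theorem~\ref{thm:logstar}).
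\item To find the rate of convergence, we build a base graph on which neighboring decisions are \emph{negatively} correlated, by $\Omega(1/r)$. We reveal the view of a vertex one layer at a time, and couple the two ends of each edge so that the conditional expectations of their outputs tend to move in opposite directions. These expectations depend on the coupling itself, and we resolve the circularity with Brouwer's theorem (Theorem~\ref{thm:rate}).
\end{enumerate}

\subsection{Previous research}
\noindent\textbf{Correlation clustering:}
The problem is due to Bansal, Blum and Chawla \cite{BBC}. Sequentially, a $1/2$-approximation for max-agree is trivial: take the better of a single cluster and all singletons. Our threshold measures the cost of making this choice locally. The closest earlier result is the $(1/2-\epsilon)$-approximation of \cite{KS}. We know of no earlier deterministic $o(\log^* n)$-round approximation for the problem, and of no lower bound for ratios below $1/2$ when the number of clusters is unrestricted. The constant-round algorithms of \cite{CLMNPT,BCMT} concern a different problem, minimizing disagreements on complete signed graphs.

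\medskip\noindent\textbf{Distributed rounding:}
Censor-Hillel, Levy and Shachnai \cite{CLS} used legal colorings to approximate cuts, and \cite{KS} replaced them by a weighted version of Kuhn's defective coloring \cite{Kuhn}. Later work developed general local rounding methods for pairwise objectives \cite{GK,FGGKR}, which also start from a coloring. Moving probability mass between two values at a time is the idea of pipage rounding \cite{AS}. The inequality that defines attractiveness is the one behind the swap moves of Boykov, Veksler and Zabih \cite{BVZ}.

\medskip\noindent\textbf{Lower bounds:}
Our uses of Ramsey's theorem follow Naor and Stockmeyer \cite{NS} and Czygrinow, Ha\'n\'ckowiak and Wawrzyniak \cite{CHW}, and a single fiber is a path version of the graph used in \cite{BE}. G\"o\"os, Hirvonen and Suomela \cite{GHS} showed that identifiers do not help constant-round approximation for a large class of problems. Boudier et al.\ \cite{BKMST} recently classified local optimization problems on directed cycles. Both results concern finite output alphabets, so they do not cover cluster labels. The second part of our proof resembles the chain of initial configurations in the impossibility proof for consensus \cite{FLP}. The third part starts from the usual layer-by-layer sampling of trees with prescribed neighborhoods (see \cite{BC}), which we modify according to the algorithm.

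\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{The model:}
Nodes communicate in synchronous rounds. Messages have $O(\log n)$ bits in CONGEST and are unbounded in LOCAL. Initially a node knows $n$, its unique positive identifier, and the input on each of its edges, which it addresses by port numbers. After $r$ rounds of a deterministic algorithm, the output of $v$ is determined by the port numbers along the walks of length at most $r$ from $v$, and by the initial knowledge of the nodes on these walks. Our lower bounds use identifiers from $[n]=\{1,\dots,n\}$, and allow the algorithm to depend on the degree bound. Graphs need not be connected.

\medskip\noindent\textbf{Correlation clustering:}
Each edge $e$ of the communication graph has a sign and a weight $w(e)\geq0$. Each node outputs an arbitrary label, and nodes with the same label form a cluster. As in \cite{KS}, clusters need not be connected. A positive edge \emph{agrees} if its endpoints have the same label, and a negative edge agrees if they do not. An $\alpha$-approximation makes the weight of the agreeing edges at least $\alpha$ times its maximum. A signed graph is \emph{balanced} if some partition into two clusters makes every edge agree. Throughout, $p^*=(\sqrt5-1)/2$, so that
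\[(p^*)^2=1-p^*=\rho^*.\]

\noindent\textbf{Pairwise utility functions:}
Each node $v$ has a variable $X_v$ with values in a finite set $A$. Let $\Gamma$ be a set of functions $A^2\to[0,1]$. We consider the local utility functions
\[
f(\Xbar)=\sum_{e=(u,v)\in E}w(e)\,g_e(X_u,X_v)+\sum_{v\in V}g_v(X_v),
\]
where $g_e\in\Gamma$ and $g_v:A\to\mathbb R$ is arbitrary. Node $v$ knows $g_v$, and knows each incident $g_e$ as a function of its own value and its neighbor's value.

In the \emph{$\epsilon$-rounding problem} for $\Gamma$, each node also has a distribution $x_v$ on $A$, which its neighbors know. Let $F(x)$ be the expectation of $f$ when the $X_v\sim x_v$ are independent. The goal is to output an assignment with $f(\Xbar)\geq F(x)-\epsilon\, w(E)$.

\medskip\noindent\textbf{Ramsey's theorem:}
Let $\twr_1(y)=y$ and $\twr_{k+1}(y)=2^{\twr_k(y)}$. We use the following bound of Erd\H{o}s and Rado \cite{ER}, as stated in \cite[Theorem~2.1]{BE}. There is an absolute constant $c_0$ such that, if the $k$-subsets of a set of size at least $\twr_k(c_0mq\log q)$ are colored with $q\geq2$ colors, then some $m$-subset is \emph{homogeneous}: all of its $k$-subsets have the same color.

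\medskip\noindent\textbf{Expanders:}
For all $d\geq3$ and $s\geq1$ there is a simple $d$-regular bipartite graph on $N=2^sd$ vertices whose second largest eigenvalue is at most $2\sqrt{d-1}$ \cite{MSS}. By K\"onig's theorem it has a proper edge coloring with $d$ colors.

For a vertex set $S$ in a graph, let $p(S)$ be the fraction of vertices in $S$, and let $\eta(S)$ be the fraction of edges with both endpoints in $S$. In the graph above, split the indicator vector of $S$ into a constant vector and a vector orthogonal to it. This gives $dN\eta(S)\leq dNp(S)^2+2\sqrt d\,N$, that is,
\begin{equation}\label{eq:mixing}
\eta(S)\leq p(S)^2+2/\sqrt d .
\end{equation}

\section{Derandomization without a coloring}
\subsection{Attractive utility functions}
Assume that all edge terms are attractive, and fix two values $a\neq b$. Let
\[
\kappa_e=g_e(a,a)+g_e(b,b)-g_e(a,b)-g_e(b,a)\in[0,2],
\qquad
\omega_v=\sum_{e\ni v}w(e)\kappa_e .
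\]
Let $\partial_v$ be the value of $F$ with $X_v$ fixed to $a$, minus its value with $X_v$ fixed to $b$. Node $v$ can compute $\partial_v$ from the current distributions of its neighbors. Algorithm~\ref{alg:swap} removes $a$ or $b$ from every support that contains both. One bit is enough to announce a move, since the parity of the step gives its direction.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\texttt{Alternate}$(a,b,r)$}\label{alg:swap}
Node $v$ is active if $x_v(a)>0$ and $x_v(b)>0$\;
\For{$t$ from $0$ to $r$}{
 \ForEach{active $v$ simultaneously}{
  \lIf{$t$ is even and $\partial_v\geq-\omega_v/(2r)$}{move all mass of $b$ to $a$}
  \lIf{$t$ is odd and $\partial_v\leq\omega_v/(2r)$}{move all mass of $a$ to $b$}
 }
 Every node that moved becomes inactive and notifies its neighbors\;
}
\end{algorithm}

\begin{lemma}\label{lem:swap}
For $r\geq1$, no node is active at the end of Algorithm~\ref{alg:swap}, and $F$ decreases by at most $\frac1r\sum_e w(e)\kappa_e$.
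\end{lemma}
\begin{proof}
Consider one step, and let $y_v\in[-1,1]$ be the signed mass that $v$ moves from $b$ to $a$. By multilinearity, $F$ changes by
\[
\sum_v y_v\partial_v+\sum_{e=(u,v)}w(e)\kappa_e\,y_uy_v ,
\]
and $\partial_v$ changes by $\sum_{e=\{u,v\}}w(e)\kappa_e y_u$. Within a step all nonzero $y_v$ have the same sign, so the second sum in the display is nonnegative. A moving node has $y_v\partial_v\geq-\omega_v/(2r)$, and each node moves at most once. The total loss is thus at most $\sum_v\omega_v/(2r)=\frac1r\sum_ew(e)\kappa_e$.

Suppose that $v$ is active at the end. Then $\partial_v<-\omega_v/(2r)$ at the start of every even step, and $\partial_v>\omega_v/(2r)$ at the start of every odd step. So each of the steps $0,\dots,r-1$ changes $\partial_v$ by more than $\omega_v/r$ in absolute value. But each neighbor moves at most once, so these absolute changes sum to at most $\omega_v$, a contradiction.
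\end{proof}

Run Algorithm~\ref{alg:swap} once for each unordered pair of values, with $r=\lceil|A|^2/\epsilon\rceil$. Supports never gain elements, so at the end each support is a single value. The total loss is at most $\binom{|A|}{2}\cdot2w(E)/r\leq\epsilon\,w(E)$. This proves the first part of the next theorem. The second part is a standard Ramsey argument, given in Appendix~\ref{app:nonattractive}.

\begin{theorem}\label{thm:dichotomy}
If every function in $\Gamma$ is attractive, then for every $\epsilon\in(0,1)$ the $\epsilon$-rounding problem for $\Gamma$ can be solved deterministically in $O(|A|^4/\epsilon)$ rounds, with one-bit messages and without identifiers. Otherwise there is a constant $\epsilon>0$ for which it requires $\Omega(\log^* n)$ rounds in the deterministic LOCAL model.
\end{theorem}

\subsection{Fast approximation for correlation clustering}
Let $A=\{0,1\}$. A node with $X_v=1$ outputs the label $0$, and a node with $X_v=0$ outputs its identifier. Give positive and negative edges the terms
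\[
g^+(X_u,X_v)=X_uX_v,\qquad g^-(X_u,X_v)=1-\tfrac12(X_u+X_v),
\]
and use no node terms. Both functions are at most $1$ and vanish when the edge disagrees. Hence the weight of the agreeing edges is at least $f(\Xbar)$.

Both functions are attractive, with $\kappa_e=1$ and $\kappa_e=0$ respectively. Starting from $x_v(1)=p^*$ for all $v$, we have $F(x)=\rho^*w(E)$. We run Algorithm~\ref{alg:swap} once and omit the last notification. By Lemma~\ref{lem:swap}, the result has $f(\Xbar)\geq(\rho^*-1/r)\,w(E)$.

\begin{theorem}\label{thm:upper}
For every $r\geq1$, weighted max-agree correlation clustering on general graphs has a deterministic $r$-round $(\rho^*-1/r)$-approximation algorithm that uses one-bit messages.
\end{theorem}

\section{Lower bounds for correlation clustering}
\subsection{From clusterings to vertex sets}\label{sec:reduction}
We first reduce clustering to a problem with binary outputs. Fix an integer $d\geq3$ and an odd integer $J\geq1$, and let $L=dJ^2$.

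A \emph{base graph} $H$ is a simple $d$-regular graph with a proper edge coloring by $[d]$, in which every vertex $h$ has a \emph{load} $\ell(h)\in\{0,\dots,L\}$. Suppose that $H$ has $N$ vertices. For a set $S\subseteq V(H)$ spanning $e(S)$ edges, define
\[
\val(H,S)=\frac{J\,e(S)+\sum_{h\notin S}\ell(h)}{JdN/2+\sum_h\ell(h)} .
\]

\begin{lemma}\label{lem:val}
\emph{(a)} If all loads are $0$, then $\val(H,S)=\eta(S)$.
\emph{(b)} If all loads are $L$, then $\val(H,S)\leq1-p(S)+1/J$.
\emph{(c)} If any two loads differ by at most $1$, then $\val(H,S)\leq\max\{\eta(S),1-p(S)\}+1/J$.
\end{lemma}
\begin{proof}
Let $P=Jd/2$ and let $\lambda$ be the average load. Then
\[\val(H,S)=\frac{P\eta(S)+\frac1N\sum_{h\notin S}\ell(h)}{P+\lambda}.\]
This gives (a), and (b) follows since $P/L\leq1/J$. For (c), use $\frac1N\sum_{h\notin S}\ell(h)\leq(1-p(S))\lambda+1$ and $P\geq J$.
\end{proof}

Let $B_t$ be the set of words over $[d]$ of length at most $t$ with no two equal consecutive letters. This is the ball of radius $t$ in the properly edge-colored $d$-regular tree. When the vertices of $H$ carry labels, the \emph{$t$-view} of $h$ maps each word in $B_t$ to the label of the vertex reached from $h$ by following these colors.

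For a base graph on the vertex set $[N]$, label each vertex by its \emph{name} $h\in[N]$ and its load. An \emph{$r$-local rule on $[N]$} is a $\{0,1\}$-valued function of such $r$-views. In each base graph on $[N]$ it selects the vertices whose views are mapped to $1$.

\begin{lemma}\label{lem:reduction}
Suppose that for every $r$-local rule on $[N]$ there is a base graph on $[N]$ in which the selected set has value at most $\alpha$. Then there is an $n_0$ with $\log^* n_0=O(L(r+1)+\log^* N)$ such that the following holds for all $n\geq n_0$. For every deterministic $r$-round clustering algorithm there is an unweighted balanced $n$-node graph of maximum degree at most $3L$ on which at most an $(\alpha+2/J)$-fraction of the edges agree.
\end{lemma}
\begin{proof}
Let $R=2L(r+1)$, $k=2R+1$ and $m=9kJ$.

\emph{The graph.} Given a base graph $H$ on $[N]$, let $G(H)$ have the node set $[N]\times[m]$. We call $\{h\}\times[m]$ the \emph{fiber} of $h$, and $i$ the \emph{position} of $(h,i)$. We add the following edges whenever both endpoints exist:
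\begin{itemize}
\item a negative edge between $(h,i)$ and $(h,i+s)$, for every odd $s$ with $0<s<2\ell(h)$;
\item a positive edge between $(h,i)$ and $(h',i+s)$, for every $\{h,h'\}\in E(H)$ and each of the $J$ even integers $s$ with $|s|<J$.
\end{itemize}
The maximum degree is at most $dJ+2L\leq3L$. Clustering by the parity of the position makes every edge agree, so $G(H)$ is balanced. Each node orders its ports by sign, then by the color of the base edge, and then by the change in position.

Given a set $T=\{a_1<\dots<a_m\}\subseteq[\lfloor n/N\rfloor]$, we give $(h,i)$ the identifier $(a_i-1)N+h$. An edge changes the position by at most $2L$. So if $R<i\leq m-R$, no node within distance $r$ of $(h,i)$ misses an edge because of the ends of the fibers. The output of $(h,i)$ can therefore be written as
\[c_{H,h}(a_{i-R},\dots,a_{i+R}),\]
where the function $c_{H,h}$ on increasing $k$-tuples is determined by the $r$-view of $h$ in $H$.

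\emph{The identifiers.} Color each set $\{b_1<\dots<b_{2k}\}\subseteq[\lfloor n/N\rfloor]$ by the collection of all triples $(H,h,s)$, with $s\in[k]$, for which
\begin{equation}\label{eq:shift}
c_{H,h}(b_1,\dots,b_k)=c_{H,h}(b_{s+1},\dots,b_{s+k}).
\end{equation}
There are at most $N^{dN}(L+1)^N$ base graphs, and so at most $q=2^{kN^{dN+1}(L+1)^N}$ colors. Let $n_0=N\lceil\twr_{2k}(c_0mq\log q)\rceil$. Since $d<N$ and $J\leq L\leq k$, we have $\log^* n_0=O(k+\log^* N)$. For $n\geq n_0$ there is a homogeneous $m$-set $T$.

Let $S_T(H)$ be the set of vertices $h$ such that the color of $T$ contains $(H,h,s)$ for some $s$. For fixed $T$, this condition depends only on the function $c_{H,h}$. Thus $S_T$ is given by an $r$-local rule.

Call a position $i$ \emph{inner} if $R<i\leq m-3k-R$. Fewer than $4k$ positions are not inner. We claim that, with the identifiers given by $T$:
\begin{enumerate}
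\item[(i)] if $h\notin S_T(H)$, then distinct inner nodes of its fiber whose positions differ by at most $k$ have different outputs;
\item[(ii)] if $h\in S_T(H)$, then all inner nodes of its fiber have the same output.
\end{enumerate}
For (i), equal outputs at positions $i$ and $i+s$ would give \eqref{eq:shift} for the $2k$ consecutive elements of $T$ starting at $a_{i-R}$.

For (ii), let the color of $T$ contain $(H,h,s)$. Then \eqref{eq:shift} holds for all $b_1<\dots<b_{k+s}$ in $\{a_1,\dots,a_{m-k}\}$, since we can complete them to a $2k$-set with larger elements of $T$. Let $i$ be inner, and choose $0\leq t<s$ so that $s$ divides $k+t$. Form an increasing sequence from $a_{i-R},\dots,a_{i+R}$, then $t$ of the elements $a_{m-3k+1},\dots,a_{m-2k}$, and then $a_{m-2k+1},\dots,a_{m-k}$. Slide a window of length $k$ along this sequence in steps of $s$. By \eqref{eq:shift}, the output of $(h,i)$ equals $c_{H,h}(a_{m-2k+1},\dots,a_{m-k})$, which does not depend on $i$.

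\emph{Counting.} By assumption there is a base graph $H=H_T$ for which $S=S_T(H)$ has value at most $\alpha$. Group the edges of $G(H)$ into classes under translation of positions. There are $Z=JdN/2+\sum_h\ell(h)$ classes. Each has between $m-k$ and $m$ edges, of which at most $8k$ have an endpoint that is not inner.

Consider the edges between inner nodes. By (ii), no negative edge agrees in the fiber of a vertex of $S$. If $\{h,h'\}\in E(H)$ and $h\notin S$, then by (i) each node in the fiber of $h'$ has at most one agreeing edge into the fiber of $h$. Hence the number of agreeing edges in $G(H)$ is at most
\[
m\Big(J\,e(S)+\sum_{h\notin S}\ell(h)\Big)+m\frac{dN}{2}+8kZ\leq mZ\Big(\alpha+\frac1J+\frac{8k}{m}\Big).
\]
There are at least $(m-k)Z$ edges, so the agreeing fraction is at most $\alpha+1/J+9k/m=\alpha+2/J$.

Finally, extract disjoint homogeneous $m$-sets $T$ for as long as possible. Take the disjoint union of the graphs $G(H_T)$, and give the unused identifiers to isolated nodes. The bound holds for every part, and therefore for the union.
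\end{proof}

\subsection{Above the threshold}
\begin{lemma}\label{lem:sweep}
Let $J\geq3$ be odd, $d=J^2$ and $r\geq0$. There is an $N\leq2Jd^{r+1}$ such that every $r$-local rule on $[N]$ selects a set of value at most $\rho^*+3/J$ in some base graph.
\end{lemma}
\begin{proof}
Take an expander from Section~\ref{sec:prelim} with $Jd^{r+1}\leq N\leq2Jd^{r+1}$. By \eqref{eq:mixing}, every set with $p(S)\leq p^*$ has $\eta(S)\leq\rho^*+2/J$.

Start with all loads $0$. Go through the vertices cyclically, raising one load by $1$ at a time, until all loads are $L$. Any two loads always differ by at most $1$. Each step changes at most $d^{r+1}$ views, so it changes the density $p(S)$ of the selected set by at most $1/J$.

If $p(S)\leq p^*$ at the start, apply Lemma~\ref{lem:val}(a). If $p(S)>p^*$ throughout, apply Lemma~\ref{lem:val}(b) at the end. Otherwise, consider the first time that $p(S)\leq p^*$. At that time $p(S)\geq p^*-1/J$, so $1-p(S)\leq\rho^*+1/J$, and Lemma~\ref{lem:val}(c) gives the claim.
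\end{proof}

Given $\epsilon\in(0,1/2)$, let $J$ be the least odd integer greater than $5/\epsilon$, so that $L=J^4=O(\epsilon^{-4})$. By Lemmas~\ref{lem:reduction} and~\ref{lem:sweep}, an $r$-round algorithm has ratio at most $\rho^*+5/J<\rho^*+\epsilon$ unless $\log^* n=O(J^4(r+1))$. This proves our first lower bound.

\begin{theorem}\label{thm:logstar}
There is an absolute constant $c>0$ such that, for every $\epsilon\in(0,1/2)$, a deterministic $(\rho^*+\epsilon)$-approximation for max-agree correlation clustering requires at least $c\,\epsilon^4\log^* n-1$ rounds in the LOCAL model. This holds even on unweighted balanced graphs of maximum degree $O(\epsilon^{-4})$.
\end{theorem}

\subsection{Making neighbors negatively correlated}\label{sec:tilt}
An expander ensures that $\eta(S)$ is not much larger than $p(S)^2$. To get below $\rho^*$ we need it to be smaller than $p(S)^2$, and for this the base graph will depend on the rule. From now on we fix $r\geq0$ and set
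\[
J=3200(r+1)+1,\qquad d=36(r+1)^4J^2,\qquad \delta=1/\sqrt d .
\]

\noindent\textbf{Views with ranks:}
For the moment we replace names by \emph{ranks}, which need not be distinct. Labels come from $\Sigma=[K]\times\{0,\dots,L\}$ and consist of a rank and a load, where $K$ is chosen in Lemma~\ref{lem:realize}. Let $\cV_t$ be the set of all maps $B_t\to\Sigma$.

Two views $U,W\in\cV_t$ are \emph{$j$-compatible} if they agree on their common vertices when placed at the two ends of an edge of color $j$ in the tree. This relation is symmetric, and it always holds for $t=0$. A $(t+1)$-view is the same as a tuple
\[U^+=(U;U_1,\dots,U_d)\]
of $t$-views, one for the root and one for each neighbor, in which every $U_i$ is $i$-compatible with $U$. The views $U^+$ and $W^+=(W;W_1,\dots,W_d)$ are $j$-compatible exactly when $U_j=W$ and $W_j=U$.

\medskip\noindent\textbf{The construction:}
The \emph{parameters} are a number $\theta\in[0,L]$ and functions $z_t:\cV_t\to[0,1]$ for $0\leq t\leq r$. From them we define distributions $\mu_t$ on $\cV_t$, and stochastic matrices $Q_{t,j}$ supported on $j$-compatible pairs. The row $Q_{t,j}(U,\cdot)$ will be the law of the view across the edge of color $j$.

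Under $\mu_0$ the rank is uniform, and independently the load equals $l$ with probability $\max\{0,1-|\theta-l|\}$. Let $\xi_0=z_0-\E_{\mu_0}z_0$ and
\[Q_{0,j}(U,W)=\mu_0(W)\big(1-\xi_0(U)\xi_0(W)\big).\]

Suppose that level $t<r$ is defined. For a function $f$ on $\cV_{t+1}$, let $\overline f(U)$ be the expectation of $f(U;U_1,\dots,U_d)$ for independent $U_i\sim Q_{t,i}(U,\cdot)$. Let $\overline f^{\,j}(U,W)$ be the same expectation with $U_j$ fixed to $W$. Define
\begin{align*}
\mu_{t+1}(U^+)&=\mu_t(U)\prod_{i}Q_{t,i}(U,U_i),\\
\xi_{t+1,j}(U^+)&=z_{t+1}(U^+)-\overline{z_{t+1}}^{\,j}(U,U_j),\\
Q_{t+1,j}(U^+,W^+)&=\big(1-\xi_{t+1,j}(U^+)\,\xi_{t+1,j}(W^+)\big)\prod_{i\neq j}Q_{t,i}(W,W_i),
\end{align*}
where the last line applies to $j$-compatible pairs and all other entries are $0$. The entries are nonnegative because $|\xi|\leq1$. The rows sum to $1$ because $\xi_{t+1,j}(W^+)$ has mean zero when $W$ and $W_j$ are fixed and the other $W_i$ are drawn from $Q_{t,i}(W,\cdot)$. The same reasoning applies at level $0$.

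Let $\nu_{t,j}(U,W)=\mu_t(U)Q_{t,j}(U,W)$. On $j$-compatible pairs,
\begin{equation}\label{eq:nu}
\begin{split}
\nu_{t+1,j}(U^+,W^+)={}&\nu_{t,j}(U,W)\prod_{i\neq j}Q_{t,i}(U,U_i)\,Q_{t,i}(W,W_i)\\
&\times\big(1-\xi_{t+1,j}(U^+)\,\xi_{t+1,j}(W^+)\big).
\end{split}
\end{equation}
By induction every $\nu_{t,j}$ is symmetric, so both of its marginals equal $\mu_t$. All of these quantities are continuous in the parameters, and are rational when the parameters are. For a function $f$ on $\cV_t$ we write
\[
\langle f\rangle_t=\frac1d\sum_{j=1}^d\E_{(U,W)\sim\nu_{t,j}}\big[f(U)f(W)\big].
\]
Call an $r$-view \emph{clean} if its $|B_r|$ ranks are distinct.

\begin{lemma}\label{lem:realize}
\emph{(a)} There is a $K$, depending only on $r$, such that for all parameters a view drawn from $\mu_r$ is clean with probability at least $1-1/J$.

\emph{(b)} For rational parameters there is a finite $\Sigma$-labeled base graph in which the $r$-view of a uniform vertex has law $\mu_r$, and the $r$-views at the two ends of a uniform edge of color $j$ have law $\nu_{r,j}$.
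\end{lemma}
\begin{proof}
(a) Unfold the definitions. The probability $\mu_r(U)$ is the product of the $\mu_0$-probabilities of the labels in $U$, times a number of factors of the form $1-\xi\xi'$. Each such factor is at most $2$, and their number depends only on $d$ and $r$. So $\mu_r$ is at most $C(d,r)$ times the law of independent labels. Two ranks therefore coincide with probability at most $C(d,r)|B_r|^2/K$, and we choose $K$ accordingly.

(b) Take a finite set $X$ and assign an $r$-view to each element, so that the empirical distribution is $\mu_r$ and all numbers $|X|\nu_{r,j}(U,W)$ are integers. Both marginals of $\nu_{r,j}$ are $\mu_r$. Hence there is a permutation $\sigma_j$ of $X$ such that the views assigned to $(x,\sigma_j(x))$ have empirical distribution $\nu_{r,j}$.

On the vertex set $X\times\{0,1\}\times\mathbb Z_d$, join $(x,0,y)$ to $(\sigma_j(x),1,y+j)$ by an edge of color $j$. This graph is simple, $d$-regular and properly edge-colored. Assign to each vertex the view of its first coordinate, and label the vertex by the root label of that view. The views assigned to the two ends of any edge are compatible. By induction on $t\leq r$, the actual $t$-view of every vertex is then the restriction of its assigned view to $B_t$.
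\end{proof}

The next lemma is the main step. It applies when $z_t$ is the conditional expectation of a binary decision $z_r$, given the $t$-view. Define
\[
\psi(p)=p^2\Big(1-\frac{9(1-p)^2}{16(r+1)}\Big),
\]
which is increasing on $[0,1]$.

\begin{lemma}\label{lem:negative}
Suppose that $z_r$ is $\{0,1\}$-valued and that $z_t=\overline{z_{t+1}}$ for all $0\leq t<r$. Let $p=\E_{\mu_r}z_r$. Then $\langle z_r\rangle_r\leq\psi(p)+1/J$.
\end{lemma}
\begin{proof}
Add a level $-1$ with a single empty view. Set $z_{-1}=p$ and $\langle y\rangle_{-1}=y^2$, and let $\overline f=\E_{\mu_0}f$ for functions $f$ on $\cV_0$.

Draw a view from $\mu_r$, and regard each function on $\cV_t$ as a random variable by evaluating it on the restriction to $B_t$. Then $\overline f$ is the conditional expectation of $f$ given the previous level. So $z_{-1},z_0,\dots,z_r$ is a martingale. Denote its increments by $D_t=z_t-z_{t-1}\in[-1,1]$.

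\emph{One neighbor has little influence.} Let $0\leq t<r$ and $f:\cV_{t+1}\to[-1,1]$. Given $U$, the views $U_1,\dots,U_d$ are independent. The variables $\overline f^{\,j}(U,U_j)-\overline f(U)$ are the projections of $f$ onto the $d$ mutually orthogonal spaces of mean-zero functions of $U_j$. Their second moments therefore sum to at most $1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:influence}
\frac1d\sum_j\E\big|\overline f^{\,j}(U,U_j)-\overline f(U)\big|\leq\delta .
\end{equation}

\emph{One level.} Let $\E_j$ be the expectation under the distribution \eqref{eq:nu} with its last factor omitted. In other words, we draw $(U,W)\sim\nu_{t,j}$ and extend the two views independently. Each of $U^+$ and $W^+$ still has law $\mu_{t+1}$. Define
\[
[f]=\frac1d\sum_j\E_j\big[f(U^+)f(W^+)\big]
=\frac1d\sum_j\E_{\nu_{t,j}}\big[\overline f^{\,j}(U,W)\,\overline f^{\,j}(W,U)\big].
\]
Applying \eqref{eq:influence} to each of the two factors gives
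\begin{equation}\label{eq:down}
\big|[f]-\langle\overline f\rangle_t\big|\leq2\delta .
\end{equation}
We have $D_{t+1}-\xi_{t+1,j}=\overline{z_{t+1}}^{\,j}-\overline{z_{t+1}}$. So by \eqref{eq:influence}, replacing one occurrence of $\xi_{t+1,j}$ by $D_{t+1}$ in \eqref{eq:nu} changes $\langle f\rangle_{t+1}$ by at most $\delta$. Replacing both gives
\begin{equation}\label{eq:tilt}
\big|\langle f\rangle_{t+1}-\big([f]-[fD_{t+1}]\big)\big|\leq2\delta .
\end{equation}

We draw two conclusions. First take $f=z_{t+1}$, and note that $\overline{z_{t+1}D_{t+1}}=\overline{D_{t+1}^2}$. By \eqref{eq:down} and \eqref{eq:tilt},
\begin{equation}\label{eq:gain}
\langle z_{t+1}\rangle_{t+1}\leq\langle z_t\rangle_t-\big\langle\overline{D_{t+1}^2}\big\rangle_t+6\delta .
\end{equation}
Second, for $x,y\in[-1,1]$ we have $1-xy\geq(1-x^2)(1-y^2)$, because $x^2+y^2-xy\geq|xy|\geq x^2y^2$. So for $f:\cV_{t+1}\to[0,1]$ we get $[f]-[fD_{t+1}]\geq[f(1-D_{t+1}^2)]$, and hence
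\begin{equation}\label{eq:keep}
\langle f\rangle_{t+1}\geq\big\langle\overline{f(1-D_{t+1}^2)}\big\rangle_t-4\delta .
\end{equation}
Inequalities \eqref{eq:gain} and \eqref{eq:keep} also hold for $t=-1$. Indeed $\xi_0=D_0$, so with $[f]=(\E_{\mu_0}f)^2$ the left-hand sides of \eqref{eq:down} and \eqref{eq:tilt} vanish.

\emph{All levels.} Let $\Pi_t=\prod_{s=0}^t(1-D_s^2)$, with $\Pi_{-1}=1$. Iterating \eqref{eq:keep} shows that every $f:\cV_t\to[0,1]$ satisfies
\[\langle f\rangle_t\geq\big(\E[f\,\Pi_t]\big)^2-4(t+1)\delta .\]
Put $\beta_t=\E[D_t^2\,\Pi_{t-1}]$. The last inequality gives $\langle\overline{D_t^2}\rangle_{t-1}\geq\beta_t^2-4t\delta$. We sum \eqref{eq:gain} over all levels, and use Cauchy--Schwarz and $6(r+1)^2\delta=1/J$:
\begin{equation}\label{eq:sum}
\langle z_r\rangle_r\leq p^2-\sum_{t=0}^r\beta_t^2+\sum_{t=0}^r(4t+6)\delta
\leq p^2-\frac1{r+1}\Big(\sum_{t=0}^r\beta_t\Big)^2+\frac1J .
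\end{equation}

It remains to bound $\sum_t\beta_t$ from below. Since $\Pi_{t-1}\geq1-\sum_{s<t}D_s^2$,
\[
\sum_t\beta_t\geq\sum_s\E\Big[D_s^2\Big(1-\sum_{t>s}D_t^2\Big)\Big].
\]
Given the $s$-view, the expectation of $\sum_{t>s}D_t^2$ is the conditional variance of $z_r$, which is at most $1/4$. Also $\sum_s\E D_s^2=\mathrm{Var}(z_r)=p(1-p)$. Thus $\sum_t\beta_t\geq\frac34p(1-p)$, and \eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Below the threshold}
We now choose the parameters. A single fixed point provides both the martingale condition of Lemma~\ref{lem:negative} and a suitable density, so it also replaces the gradual increase of the loads.

Let $\gamma=1/(80(r+1))$ and $\hat p=p^*+\gamma$. Since $\gamma\leq1/80$, we have $\hat p^2\leq\rho^*+1.25\gamma$ and $\hat p(1-\hat p)\geq0.23$. Also $9/(16(r+1))=45\gamma$. Therefore
\begin{equation}\label{eq:numbers}
1-\hat p=\rho^*-\gamma,
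\qquad
\psi(\hat p)\leq\rho^*+1.25\gamma-45(0.23)^2\gamma\leq\rho^*-\gamma .
\end{equation}

\begin{lemma}\label{lem:fixed}
For every $\phi:\cV_r\to\{0,1\}$ there is a finite $\Sigma$-labeled base graph $H_\phi$ with the following property. If the indicator of a set $S$ equals $\phi$ at every vertex with a clean view, then $\val(H_\phi,S)\leq\rho^*-\gamma+5/J$.
\end{lemma}
\begin{proof}
Fix $z_r=\phi$. The remaining parameters range over the box $[0,L]\times\prod_{t=0}^{r-1}[0,1]^{\cV_t}$. Consider the map
\[
z_t\mapsto\overline{z_{t+1}}\quad(0\leq t<r),
\qquad
\theta\mapsto\min\big\{L,\max\{0,\ \theta+\E_{\mu_r}\phi-\hat p\}\big\},
\]
where the right-hand sides are computed from the current parameters. It maps the box continuously to itself, so by Brouwer's theorem it has a fixed point. Let $p=\E_{\mu_r}\phi$ at this point. Lemma~\ref{lem:negative} gives $\langle\phi\rangle_r\leq\psi(p)+1/J$. Moreover, $p<\hat p$ implies $\theta=0$, and $p>\hat p$ implies $\theta=L$.

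Perturb the parameters to rational ones, keeping $z_r$, and keeping $\theta$ if it is an integer. By continuity we can do this while changing $\E_{\mu_r}\phi$ and $\langle\phi\rangle_r$ by at most $1/J$. Let $H_\phi$ be the graph from Lemma~\ref{lem:realize}(b). Its loads lie in $\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$. At most a $1/J$-fraction of its vertices have views that are not clean, and they meet at most a $2/J$-fraction of the edges. So every $S$ as in the statement satisfies
\[
p(S)\geq p-2/J,\qquad\eta(S)\leq\psi(p)+4/J .
\]
Apply part (a) of Lemma~\ref{lem:val} if $p<\hat p$, part (b) if $p>\hat p$, and part (c) if $p=\hat p$. By \eqref{eq:numbers} and the monotonicity of $\psi$, the value is at most $\rho^*-\gamma+5/J$ in each case.
\end{proof}

Next we return from ranks to names.

\begin{lemma}\label{lem:names}
There is an $N$, depending only on $r$, such that every $r$-local rule on $[N]$ selects a set of value at most $\rho^*-\gamma+6/J$ in some base graph.
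\end{lemma}
\begin{proof}
There are finitely many functions $\phi$. By taking disjoint copies, we may assume that all graphs $H_\phi$ have the same number $M\geq|B_r|$ of vertices. This preserves Lemma~\ref{lem:fixed}, because the value in a disjoint union is a weighted average of the values in its parts.

Given a rule on $[N]$, color each $|B_r|$-subset $I\subseteq[N]$ by a function $\phi_I:\cV_r\to\{0,1\}$, defined as follows. On a clean view, replace the ranks by the elements of $I$ in the same order and apply the rule. On all other views let $\phi_I$ be $0$. The number of colors does not depend on $N$. So if $N$ is a large enough multiple of $M$, Ramsey's theorem gives disjoint homogeneous $M$-sets that cover all but at most $N/J$ names.

On each homogeneous set, say of color $\phi$, place a copy of $H_\phi$, assigning the names in nondecreasing order of rank. At a vertex with a clean view, the visible names are distinct and are ordered like the ranks. The rule therefore agrees with $\phi$ there. By Lemma~\ref{lem:fixed}, the selected set has value at most $\rho^*-\gamma+5/J$ in this copy.

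The number of remaining names is a multiple of $M$. Cover them by copies of any $H_\phi$ with all loads changed to $0$. These copies account for at most a $1/J$-fraction of the denominator of $\val$, so they add at most $1/J$ to the value.
\end{proof}

By Lemmas~\ref{lem:reduction} and~\ref{lem:names}, for large $n$ every $r$-round algorithm has ratio at most $\rho^*-\gamma+8/J$. Our parameters satisfy $8/J<1/(400(r+1))$ and $L=O((r+1)^8)$. We obtain the counterpart of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:rate}
For every $r\geq0$ and all $n$ sufficiently large in terms of $r$, every deterministic $r$-round LOCAL algorithm for max-agree correlation clustering on $n$-node graphs has approximation ratio less than
\[\frac{3-\sqrt5}{2}-\frac1{100(r+1)} .\]
This holds even on unweighted balanced graphs of maximum degree $O((r+1)^8)$.
\end{theorem}

In particular, no constant number of rounds attains $\rho^*$ itself. Also, an $\epsilon$-rounding algorithm for $\Gamma=\{g^+,g^-\}$ gives a $(\rho^*-\epsilon)$-approximation, so the dependence on $\epsilon$ in Theorem~\ref{thm:dichotomy} is optimal for this $\Gamma$.

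\appendix
\section{Utility functions that are not attractive}\label{app:nonattractive}
We prove the second part of Theorem~\ref{thm:dichotomy} by the argument of \cite{CHW}. Let $g\in\Gamma$ and $a,b\in A$ satisfy
\[\tau=g(a,b)+g(b,a)-g(a,a)-g(b,b)>0,\]
and set $\epsilon=\tau/8$.

Given an $r$-round algorithm, take a directed path with $m$ nodes, where $m$ is the least integer with $m-1>16(r+1)/\tau$, and number the ports consistently along it. Give every edge weight $1$ and the term $g$. Give every node except the last the term $g_v(y)=-g(y,y)$. Add $n-m$ isolated nodes, and let all remaining node terms be zero. Every $x_v$ is uniform on $\{a,b\}$.

Then $f$ is the sum of $g(X_u,X_v)-g(X_u,X_u)$ over the edges $(u,v)$. Each summand has expectation $\tau/4$, is at most $1$, and vanishes if $X_u=X_v$. So the algorithm must reach $f\geq(m-1)\tau/8>2(r+1)$.

Color each $(2r+1)$-subset of $[n]$ by the output of the middle node when these identifiers appear in increasing order on consecutive internal nodes of the path. If $n\geq\twr_{2r+1}(c_0m|A|\log|A|)$, there is a homogeneous $m$-set, which we place along the path in increasing order. All nodes of the path, except possibly the first and last $r+1$, then have the same output. Thus $f\leq2(r+1)$, a contradiction. It follows that $\log^* n=O(r+1)$ for fixed $\Gamma$. \qed

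\section{Ratios above $1/2$}
For completeness, we show by a standard indistinguishability argument that the ratio $1/2$ of \cite{KS} cannot be exceeded by a constant in sublogarithmic time.

Fix $\epsilon\in(0,1/2)$, and let $k=\lceil2/\epsilon\rceil$ and $d=\lceil5\epsilon^{-2}\ln k\rceil$. By \cite{ES}, for large $n$ there is a $d$-regular graph with $n'\leq n$ nodes and girth $\Omega(\log_d n)$. Pad it with isolated nodes. We compare two ways of choosing its signs. In the first, the signs are independent and uniform. In the second, we choose independent uniform $y_v\in\{\pm1\}$ and give the edge $\{u,v\}$ the sign $y_uy_v$, so the graph is balanced.

The two distributions coincide on every forest. If the girth exceeds $2r+3$, the edges that the endpoints of a given edge can see in $r$ rounds form a tree. So an $r$-round algorithm has the same expected number of agreeing edges under both distributions.

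Consider the first distribution. For a fixed clustering, the number of agreeing edges is binomial with mean $|E|/2$. By the maximal inequality for sub-Gaussian variables, the best of the $k^{n'}$ assignments of $k$ labels has in expectation at most
\[\frac{|E|}2+\sqrt{\frac{|E|\,n'\ln k}{2}}=|E|\Big(\frac12+\sqrt{\frac{\ln k}{d}}\Big)<|E|\Big(\frac12+\frac\epsilon2\Big)\]
agreeing edges. Any clustering can be reduced to $k$ labels by merging its clusters at random, with an expected loss of at most $|E|/k\leq\epsilon|E|/2$. Hence the algorithm makes fewer than $(1/2+\epsilon)|E|$ edges agree in expectation. The same then holds under the second distribution, and so on some balanced graph.

\begin{theorem}\label{thm:half}
For every constant $\epsilon\in(0,1/2)$, an expected $(1/2+\epsilon)$-approximation for max-agree correlation clustering requires $\Omega(\log n)$ rounds in the randomized LOCAL model, even on unweighted balanced graphs of bounded degree.
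\end{theorem}

\end{document}
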